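# A Short Analysis of Distributed Facility Location with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inamdar, Pai, and Pemmaraju (OPODIS 2018) showed that Robust Facility Location and Facility Location with Penalties admit constant-factor approximations in the style of Mettu and Plaxton, with fast distributed implementations. We give a short proof of their theorem that treats both problems together. It uses neither linear programming nor an external ruling set algorithm. Our sequential factors are 4 for the robust problem and 3 for penalties. For $n$ facilities, $n$ clients, and polynomially bounded integer inputs, the following hold with high probability.

* **Implicit metric:** For constant $\varepsilon>0$, the factors $4+\varepsilon$ and $3+\varepsilon$ are attained in $\mathrm{poly}(\log n)$ rounds in the Congested Clique and in MPC with $\tilde O(n)$ words per machine, and in $\tilde O(n/k)$ rounds on $k\le n$ machines.
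* **Explicit metric:** The same $k$-machine bounds hold. In the Congested Clique, and in MPC with $\tilde O(n)$ words per machine, a constant factor is attained in $O(1)$ rounds.

The original bounds were $5+\varepsilon$ for the robust problem and $O(\log\log\log n)$ rounds for explicit metrics. The only algorithm we import is for approximate single-source shortest paths, which the original proof also uses.

## 1 Introduction

An instance of *Metric Facility Location* (FacLoc) has facilities $F$ with opening costs $f_i\ge0$, clients $C$, and a metric $d$ on $F\cup C$. We write $d_{ij}=d(i,j)$, $f(S)=\sum_{i\in S}f_i$, and $x^+=\max\{x,0\}$. As in [IPP18], we take $|F|=|C|=n$. Charikar et al. [CKMN01] introduced two variants in which a solution opens $S\subseteq F$, serves only a subset $C'\subseteq C$, and pays $f(S)+\sum_{j\in C'}d(j,S)$.

**Robust FacLoc:** At least $p$ clients must be served. We ignore the trivial case $p=0$.

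**FacLoc with Penalties:** Each unserved client $j$ adds a penalty $\pi_j\ge 0$ to the cost.

Both problems ask for a set $S$ minimizing
$$\mathrm{cost}(S)=f(S)+\min_{K\subseteq C,\ |K|=p}\ \sum_{j\in K}\min\{\pi_j,d(j,S)\}.$$
The first has all $\pi_j=\infty$, and the second has $p=n$. Let $\mathrm{OPT}$ be the minimum.

In the distributed setting, each facility or client is a *vertex* that comes with its opening cost or penalty. Distances are supplied in one of two forms.

**Explicit metric:** Facility $i$ and client $j$ both know $d_{ij}$. Distances between facilities need not be known.

**Implicit metric:** The metric is given by shortest paths in a connected weighted graph $(F\cup C,E)$, and each vertex knows its incident edges.

We use three synchronous models, in which a word has $O(\log n)$ bits.

**Congested Clique:** Each vertex is a processor. Every pair of processors can exchange one word per round.

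**Massively Parallel Computation (MPC):** Vertices are stored on machines that can each hold, send, and receive $\tilde O(n)$ words per round. There are $n$ machines for an explicit metric and $\tilde O(|E|/n)$ for an implicit one.

**$k$-machine model:** Vertices are assigned independently and uniformly to $k\le n$ machines. Every pair of machines can exchange $\mathrm{poly}(\log n)$ bits per round.

The notation $\tilde O$ hides polylogarithmic factors, and "whp" means with probability at least $1-n^{-c}$ for any desired constant $c$.

### 1.1 Main Results

**Theorem 1.** *The Mettu–Plaxton greedy rule, applied to suitable radii and a suitable subset of $F$, gives a polynomial-time 4-approximation for Robust FacLoc and 3-approximation for FacLoc with Penalties. Suppose further that the input numbers are nonnegative integers bounded by $\mathrm{poly}(n)$, and fix $0<\varepsilon<1$.*

1. *For either form of metric, the respective factors $4+\varepsilon$ and $3+\varepsilon$ can be attained whp in $\tilde O(n/k)$ rounds of the $k$-machine model, and in $\mathrm{poly}(\log n)$ rounds of the Congested Clique or MPC.*
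2. *For an explicit metric, both problems have a 60-approximation that runs in $O(1)$ rounds whp in the Congested Clique or MPC.*

This contains the approximation and round guarantees of [IPP18], which is the closest earlier work. We know of no later simplification of its proof. That proof builds an LP dual and carries out a case analysis four times: for each problem, with exact and with approximate distances. For explicit metrics, it examines a five-phase ruling set algorithm in order to run one copy for each guess of the costliest optimal facility. Constant-round ruling sets have since been found [CKPU23], but their analysis is itself substantial.

Our proof makes three simplifications.

* We require only two inequalities of the radii. One charging argument then covers both problems, with exact or approximate distances.
* We deal with outliers before opening any facility, by restricting $F$ to a *core*. Only one core has to be processed.
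* For explicit metrics, one random selection step replaces the ruling set.

Many ingredients are inherited. The radii, greedy rule, and charging scheme come from Mettu and Plaxton [MP03]. Our client values are the dual variables of Archer et al. [ARS03], truncated at the penalties. Capping the opening cost and stopping early go back to [CKMN01], and the penalty radii and the form of the stopping rule come from [IPP18]. Bracketing radii by rescaling distances also appears in [CJJLW26]. The sources of the distributed techniques are credited where they are used. Better sequential ratios are known by other methods [CKMN01, JMMSV03].

## 2 Sequential Algorithms for Both Outlier Problems

For $\alpha\ge1$, call numbers $r_i\in[0,\infty]$, $i\in F$, **$\alpha$-radii** if
$$\sum_{j\in C}\big(\min\{r_i,\pi_j\}-\alpha d_{ij}\big)^+\le\alpha f_i\quad\text{for all }i,\tag{1}$$
$$\sum_{j\in C}\big(\min\{r_i,\pi_j\}-d_{ij}\big)^+\ge f_i\quad\text{whenever }r_i<\infty.\tag{2}$$
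The *exact radius* of $i$ is the least $r_i\ge0$ giving equality in (2), or $\infty$ if there is none. By continuity, exact radii are 1-radii.

Define the ball $B_i=\{j\in C:d_{ij}\le r_i\}$. For $X\subseteq F$, put
$$v_j(X)=\min\Big\{\pi_j,\ \min_{i\in X}\max\{r_i,d_{ij}\}\Big\},$$
and let $\Phi(X)$ be the sum of the $p$ smallest values $v_j(X)$. Enlarging $X$ cannot increase $\Phi(X)$.

**Lemma 2.** *For $\alpha$-radii, every $X\subseteq F$ satisfies $\Phi(X)\le\alpha\cdot\mathrm{cost}(X)$.*

*Proof.* We have $v_j(X)\le\pi_j$. If $i\in X$ is nearest to $j$, we also have $v_j(X)\le\max\{\min\{r_i,\pi_j\},\alpha d_{ij}\}$. Therefore
$$v_j(X)\le\alpha\min\{\pi_j,d(j,X)\}+\sum_{i\in X}\big(\min\{r_i,\pi_j\}-\alpha d_{ij}\big)^+.$$
Sum over the $p$ clients counted in $\mathrm{cost}(X)$ and apply (1). ∎

The upper bound rests on two definitions. A set $T$ of facilities with finite radii is a **$(V,U)$-core** if some set $K$ of $p$ clients satisfies
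$$\sum_{j\in K}v_j(T)\le V\qquad\text{and}\qquad f(\{i\in T:B_i\not\subseteq K\})\le U.$$
The set $K$ is used only in the analysis. A subset $S\subseteq T$ is a **$\beta$-net** of $T$ if

* distinct $s,s'\in S$ satisfy $d(s,s')>2\max\{r_s,r_{s'}\}$, and
* each $i\in T$ has some $s\in S$ with $r_s\le r_i$ and $d(i,s)\le\beta r_i$.

The Mettu–Plaxton greedy rule scans $T$ by nondecreasing radius and adds $i$ to $S$ when $d(i,S)>2r_i$. It produces a 2-net.

**Lemma 3.** *If the radii satisfy (2), every $\beta$-net $S$ of a $(V,U)$-core $T$ has $\mathrm{cost}(S)\le(1+\beta)V+U$.*

*Proof.* Let $w_{sj}=(\min\{r_s,\pi_j\}-d_{sj})^+$, which vanishes for $j\notin B_s$. By (2),
$$\mathrm{cost}(S)\le U+\sum_{j\in K}\Big[\min\{\pi_j,d(j,S)\}+\sum_{s\in S}w_{sj}\Big].$$
We claim that the bracket is at most $v_j(S)$. This is immediate if all $w_{sj}$ vanish. If $w_{sj}>0$, then $d_{sj}<r_s$, so every other $s'\in S$ has $d_{s'j}>\max\{r_s,r_{s'}\}$. Hence $w_{s'j}=0$, and the bracket is at most $d_{sj}+w_{sj}=\min\{r_s,\pi_j\}=v_j(S)$.

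For $i\in T$, the second net condition gives $s\in S$ with $\max\{r_s,d_{sj}\}\le(1+\beta)\max\{r_i,d_{ij}\}$. Thus $v_j(S)\le(1+\beta)v_j(T)$, and we sum over $K$. ∎

It remains to find a core for each problem.

### 2.1 Robust Facility Location

Here $\pi_j=\infty$, so (1) forces all radii to be finite. For a *cap* $g\ge\min_i f_i$, let $F_g=\{i:f_i\le g\}$. If $g^*$ is the largest opening cost in an optimal solution, Lemma 2 gives
$$g^*\le\mathrm{OPT}\qquad\text{and}\qquad\Phi(F_g)\le\alpha\,\mathrm{OPT}\ \text{ for all }g\ge g^*.\tag{3}$$

Fix $g$, and number the members of $F_g$ as $1,\dots,a$ by nondecreasing radius. Write $[m]=\{1,\dots,m\}$ and $C_m(t)=\{j\in C:d(j,[m])\le t\}$.

**Lemma 4.** *Let $\gamma\ge1$ and $m\in[a]$. Suppose that*

*(i) $m=1$ or $|C_{m-1}(r_{m-1})|<p$, and*

*(ii) $m=a$ or $|C_m(\gamma r_m)|\ge p$.*

*Then $[m]$ is a $(\gamma\Phi(F_g),\,g)$-core.*

*Proof.* Write $v_j=v_j([m])$. If $m>1$, clients in $C_{m-1}(r_{m-1})$ have $v_j\le r_{m-1}$, and all others have $v_j\ge r_{m-1}$. By (i), we can therefore choose a set $K$ of $p$ clients with the smallest values so that it includes $C_{m-1}(r_{m-1})$, and hence $B_1,\dots,B_{m-1}$. If $m=1$, take any $p$ clients with the smallest values. Only $B_m$ can fail to lie in $K$, and $f_m\le g$.

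If $m=a$, then $\sum_{j\in K}v_j=\Phi(F_g)$. Otherwise (ii) gives $v_j\le\gamma r_m$ on $K$. Every client satisfies $v_j(F_g)\ge\min\{v_j,r_m\}$, so
$$\Phi(F_g)\ge\sum_{j\in K}\min\{v_j,r_m\}\ge\frac1\gamma\sum_{j\in K}v_j.\qquad∎$$

> **Algorithm 1: Robust FacLoc**
>
> 1. *Radii.* Compute the exact radii.
> 2. *Cap.* Choose $g\in\{f_i:i\in F\}$ minimizing $\max\{g,\Phi(F_g)\}$.
> 3. *Core.* Let $m$ be the first index with $|C_m(r_m)|\ge p$, or $m=a$ if there is none.
> 4. *Greedy phase.* Open the greedy 2-net of $[m]$ and serve the $p$ nearest clients.

By (3) with $\alpha=1$ and Lemma 4 with $\gamma=1$, the set $[m]$ is an $(\mathrm{OPT},\mathrm{OPT})$-core. Lemma 3 bounds the cost by $4\,\mathrm{OPT}$.

### 2.2 Facility Location with Penalties

Let $T$ consist of all facilities of finite radius, and take $K=C$. Then $v_j(T)=v_j(F)$, so Lemma 2 shows that $T$ is an $(\alpha\,\mathrm{OPT},0)$-core. With exact radii, its greedy 2-net costs at most $3\,\mathrm{OPT}$. This proves the sequential part of Theorem 1.

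## 3 Distributed Algorithms: Implicit Metric

In this section and the next, we assume that all input numbers are at least 1. To arrange this, multiply them by $L=\lceil120n^2/\varepsilon\rceil$ and replace zeros by ones. A solution of cost $x$ then costs between $Lx$ and $Lx+2n^2$. A $c$-approximation with $c\le60$ therefore has original cost at most $c\,\mathrm{OPT}+\varepsilon$. By integrality, this cost is at most $(c+\varepsilon)\mathrm{OPT}$, and at most $c\,\mathrm{OPT}$ when $c$ is an integer.

### 3.1 The $k$-Machine Algorithm

We describe the algorithm in *broadcast rounds*, in which each vertex announces one word to everyone. Whp every machine hosts $\tilde O(n/k)$ vertices, so a broadcast round takes $\tilde O(n/k)$ rounds [KNPR15]. Call a procedure *fast* if it uses $\mathrm{poly}(\log n)$ broadcast rounds and succeeds whp. Opening costs, penalties, radii, and memberships in the sets below are announced as they become available.

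Fix a constant $1<\gamma\le2$, and call $1,\gamma,\gamma^2,\dots$ the *scales*. We use the following published result.

**Theorem 5 (Becker et al. [BKKL17]).** *Consider an undirected graph with polynomially bounded nonnegative integer weights, in which each vertex knows its incident edges. In $\mathrm{poly}(\log n)$ broadcast rounds, each vertex can deterministically learn a $\gamma$-approximation of its distance to a given source.*

Given a set $X$, join one of its members to the others by edges of weight zero. Theorem 5 then yields estimates $d(x,X)\le\tilde d(x,X)\le\gamma d(x,X)$. Put
$$\mathrm{Near}(X,t)=\{x:\tilde d(x,X)\le\gamma t\},\qquad\mathrm{Near}(\emptyset,t)=\emptyset.$$
This set contains every vertex within distance $t$ of $X$, and none beyond $\gamma t$.

Implementing the Mettu–Plaxton algorithm with such queries follows Thorup [Tho01] and Bandyapadhyay et al. [BIPP18]. We prove everything we need about it.

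#### 3.1.1 Computing the Radii

We start with Cohen's size estimator [Coh97].

**Lemma 6.** *Given $X\subseteq C$ and $s>0$, a fast procedure gives each facility $i$ a number $\tilde n$ with*
$$\gamma^{-3}\,|\{j\in X:d_{ij}\le s/\gamma\}|\le\tilde n\le|\{j\in X:d_{ij}\le s\}|.$$

*Proof.* Call these the inner and outer sets, with sizes $n_-$ and $n_+$. Each member of $X$ draws an independent exponential label of mean 1 and announces it, rounded up to an integer power of $\gamma$. Whp only $O(\log n)$ rounded values $\theta$ occur. Let $X_\theta$ be the members announcing $\theta$. Facility $i$ records the least $\theta$ with $i\in\mathrm{Near}(X_\theta,s/\gamma)$, or $\infty$ if there is none.

The record is at least the minimum label in the outer set, and at most $\gamma$ times the minimum label in the inner set. These minima are exponential with means $1/n_+$ and $1/n_-$, where $1/0=\infty$. By a Chernoff bound, the average record $\bar\theta$ over $O(\log n)$ repetitions lies in $[1/(\gamma n_+),\gamma^2/n_-]$ whp. Return $1/(\gamma\bar\theta)$. ∎

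**Lemma 7.** *A fast procedure computes $\gamma^4$-radii, each of which is $\infty$ or one of the first $O(\log n)$ scales.*

*Proof.* We use the identity
$$\sum_j(\min\{t,\pi_j\}-d_{ij})^+=\int_0^t|\{j:d_{ij}\le x\le\pi_j\}|\,dx.$$
For each scale $s$, apply Lemma 6 to $X=\{j:\pi_j\ge\gamma s\}$, and let $\tilde n_i(x)$ be the result for all $x\in[s,\gamma s)$. Set $\tilde n_i(x)=0$ for $x<1$. Then
$$\gamma^{-3}|\{j:\gamma^2d_{ij}\le x\le\pi_j/\gamma\}|\le\tilde n_i(x)\le|\{j:d_{ij}\le x\le\pi_j\}|.$$
Let $r_i$ be the least scale with $\int_0^{r_i}\tilde n_i\ge f_i$, or $\infty$ if there is none. The upper bound gives (2). The lower bound gives
$$f_i\ge\int_0^{r_i/\gamma}\tilde n_i\ge\gamma^{-4}\sum_j\big(\min\{r_i,\pi_j\}-\gamma^3d_{ij}\big)^+,$$
which implies (1) with $\alpha=\gamma^4$.

Only scales up to $\mathrm{poly}(n)$ are needed. With finite penalties, $\tilde n_i$ vanishes beyond the largest penalty. With infinite penalties, $\tilde n_i(x)\ge\gamma^{-3}$ once $x\ge\gamma^2\max_j d_{ij}$. ∎

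#### 3.1.2 The Greedy Phase

The next procedure is the sampling scheme of [Tho01, BIPP18]. Its doubling schedule also appears in [AAB+11].

**Lemma 8.** *For the radii of Lemma 7, a fast procedure finds a $2\gamma^2$-net of any set $T$ of facilities with finite radii.*

*Proof.* Start with $S=\emptyset$ and process the scales $t$ in increasing order. Let $W=\{i\in T:r_i=t\}\setminus\mathrm{Near}(S,2\gamma t)$. For $\Delta=2^{\lceil\log_2n\rceil},\dots,4,2,1$, repeat the following $\Theta(\log n)$ times.

1. Put each member of $W$ into a sample $Q$ independently with probability $1/(4\Delta)$.
2. For each bit position and bit value, let $Q'$ be the members of $Q$ whose identifier has that value at that position. Reject the members of $(Q\setminus Q')\cap\mathrm{Near}(Q',2t)$.
3. Add the unrejected members of $Q$ to $S$, and delete $\mathrm{Near}(S,2\gamma t)$ from $W$.

A sampled vertex is rejected if another lies within $2t$, and only if another lies within $2\gamma t$. So each new member of $S$ is farther than $2t$ from all other current members. Every excluded or deleted vertex is within $2\gamma^2t$ of $S$. It thus suffices to show that $W$ becomes empty.

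The *neighbors* of $w\in W$ are the members of $W$ within distance $2\gamma t$, including $w$. Assume inductively that all vertices have at most $\Delta$ neighbors when stage $\Delta$ begins. Suppose that $w$ currently has more than $\Delta/2$.

For a neighbor $u$ of $w$, consider the event that $u$ is the only sampled vertex among the at most $2\Delta$ neighbors of $u$ or $w$. It has probability at least $\frac1{4\Delta}\cdot\frac12$, and it causes $u$ to join $S$ and $w$ to be deleted. These events are disjoint, so $w$ is deleted with probability at least $1/16$. Whp, the stage ends with every remaining vertex having at most $\Delta/2$ neighbors. After stage $\Delta=1$, no vertex remains. ∎

#### 3.1.3 Analysis

Compute radii by Lemma 7. For penalties, Section 2.2 gives a $(\gamma^4\mathrm{OPT},0)$-core.

For the robust problem, note that
$$v_j(F_g)=\min_{\text{scales }t}\max\big\{t,\ d(j,\{i\in F_g:r_i=t\})\big\}.$$
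Theorem 5 thus gives estimates $\tilde\Phi(F_g)\in[\Phi(F_g),\gamma\Phi(F_g)]$ for all $O(\log n)$ scales $g$ between $\min_i f_i$ and $\gamma\max_i f_i$. Choose $g$ minimizing $\max\{g,\tilde\Phi(F_g)\}$. Some scale lies in $[g^*,\gamma g^*]$, so (3) bounds this minimum by $\gamma^5\mathrm{OPT}$.

Call an index $0<m<a$ *full* if $\mathrm{Near}([m],r_m)$ contains at least $p$ clients. Declare $a$ full and $0$ not full. Bisection finds a full index $m$ whose predecessor is not full; this needs no monotonicity. Lemma 4 applies, so $[m]$ is a $(\gamma^6\mathrm{OPT},\gamma^5\mathrm{OPT})$-core.

In either problem, open the net $S$ that Lemma 8 finds in the core. By Lemma 3, its cost is at most $3\gamma^6\mathrm{OPT}$ for penalties and $4\gamma^8\mathrm{OPT}$ for the robust problem. Choosing the served clients according to $\tilde d(j,S)$ loses at most one more factor $\gamma$. All steps are fast, and taking $\gamma$ close enough to 1 gives the claimed factors.

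An explicit metric can be treated as a complete bipartite graph with weights $d_{ij}$. By the triangle inequality, its shortest paths agree with $d$ on $F\times C$.

### 3.2 The Congested Clique and MPC Algorithms

The Congested Clique performs a broadcast round directly. In MPC with $\mu=\tilde O(n)$ machines, first spread the $2n$ announced words evenly among the machines. Each machine then sends its share to all others. This takes two rounds and $O(n+\mu)$ words per machine.

Besides its input, a machine keeps the $\tilde O(n)$-word transcript and the random choices of its vertices. It simulates those vertices one at a time, reusing $\tilde O(n)$ words of workspace. (In the algorithm of Theorem 5, a vertex works with its own edges, a sparse spanner, and vectors indexed by vertices.) This proves part 1 of Theorem 1.

## 4 Distributed Algorithms: Explicit Metric

### 4.1 The Congested Clique Algorithm

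We keep the cores of Section 2 and replace the net by a random selection. Czumaj et al. [CGJKV24] combined independent sampling with local minima for uniform opening costs, and An et al. [ANS17] used exponential clocks to round facility location LPs. The next lemma draws on both ideas. Its proof is short because it considers the layers around a vertex, whose clocks are independent.

**Lemma 9.** *Let $H$ be a finite graph with positive vertex weights $y_j$, in which each closed neighborhood $N[j]$ has weight at least 1. Let $Z_j$ be independent exponential variables of rates $y_j$. Totally order the vertices so that $Z_j\le2Z_{j'}$ whenever $j$ precedes $j'$. Select $j$ if $Z_j\le1$ or $j$ is first in $N[j]$. Then each $j$ is selected with probability at most $3y_j$, and its expected hop distance to a selected vertex is at most 3.*

*Proof.* We have $\Pr[Z_j\le1]\le y_j$. To be first in $N[j]$, vertex $j$ needs $Z_j\le2Z_{j'}$ for all its neighbors $j'$. This has probability
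$$\frac{y_j}{y_j+\frac12\,y(N[j]\setminus\{j\})}\le2y_j.$$

Let $D$ be the hop distance from $j$ to the selected set. Let $M_1$ be the least $Z$-value in $N[j]$. For $l\ge2$, let $M_l$ be the least $Z$-value at distance exactly $l$ from $j$, or $\infty$ if that layer is empty. These variables are independent, and $\mathbb E M_1\le1$.

Suppose $D>h\ge1$. Then $M_1,\dots,M_h>1$. For $2\le l\le h$, the first vertex within distance $l-1$ of $j$ is unselected, so it has an earlier neighbor. That neighbor lies in layer $l$ and precedes all of $N[j]$. Hence $1<M_l\le2M_1$.

Condition on $M_1=x$. If $x\le1$, then $D\le1$. Otherwise $\Pr[1<M_l\le2x]\le1-\frac1{2x}$ for $l\ge2$, because exponential densities are decreasing. Therefore
$$\mathbb E[D\mid M_1=x]\le1+\sum_{h\ge1}\Big(1-\frac1{2x}\Big)^{h-1}=1+2x.$$
Thus $\mathbb ED\le1+2\,\mathbb EM_1\le3$. ∎

Now take exact radii and a $(V,U)$-core $T$. Since $f_i\ge1$, every $i\in T$ has a positive radius and a nonempty ball. Let $\hat r_i$ be $r_i$ rounded up to a power of 2. Put
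$$u_j=\min_{i\in T}\max\{r_i,d_{ij}\},\qquad v_j=v_j(T)=\min\{\pi_j,u_j\}.$$

> **Algorithm 2: Random selection from a core**
>
> 1. Call $i\in T$ and its ball *stable* if $u_j>\hat r_i/2$ for all $j\in B_i$.
> 2. Let $H$ be the graph on the clients in stable balls, with two clients adjacent if they share a stable ball.
> 3. For $j\in H$, let $c(j)$ be a cheapest stable facility whose ball contains $j$. Set $y_j=2v_j/f_{c(j)}$.
> 4. Select clients as in Lemma 9, and open $S=\{c(j):j\text{ is selected}\}$.

The weights resemble Meyerson's opening probabilities [Mey01]. The descent through radius classes in the next proof is in the spirit of [HP13].

**Lemma 10.** *Algorithm 2 satisfies $\mathbb E\,\mathrm{cost}(S)\le29V+U$.*

*Proof.* For stable $i$, inequality (2) gives
$$f_i\le\sum_{j\in B_i}\min\{r_i,\pi_j\}\le\sum_{j\in B_i}2v_j\le f_i\sum_{j\in B_i}y_j.$$
Each closed neighborhood of $H$ includes a stable ball, so Lemma 9 applies.

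*Opening cost.* Let $K$ be the client set of the core. A facility opened by a client outside $K$ has a ball that is not contained in $K$. Such facilities cost at most $U$ in total. A client $j\in K\cap H$ contributes at most $3y_jf_{c(j)}=6v_j$ in expectation.

*Connection cost.* We need two observations.

First, each $i\in T$ is within $3\hat r_i$ of a stable facility $i'$ with $\hat r_{i'}\le\hat r_i$. Indeed, if $i$ is unstable, some $j\in B_i$ has $u_j\le\hat r_i/2$. The facility attaining $u_j$ is within $\frac32\hat r_i$ of $i$ and has rounded radius at most $\hat r_i/2$. Repeat this step and sum the geometric series.

Second, intersecting stable balls have equal rounded radii. A client $j$ in the stable balls $B_s$ and $B_{s'}$ gives $\hat r_s/2<u_j\le\hat r_{s'}$. Hence $\hat r_s\le\hat r_{s'}$, and symmetry gives equality.

Consider $j\in K$. If $v_j=\pi_j$, it pays at most $v_j$. Otherwise $v_j=\max\{r_i,d_{ij}\}$ for some $i\in T$. Travel from $j$ to $i$, then to $i'$, and then to a fixed client of $B_{i'}$. Continue along $D$ edges of $H$ to a nearest selected client, and finish at the facility it opens. All stable balls on this route have rounded radius $\hat r_{i'}\le\hat r_i\le2v_j$. Hence
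$$\mathbb E\,d(j,S)\le d_{ij}+(3+1+2\,\mathbb ED+1)\,\hat r_i\le23v_j.$$
Summing over $K$ and adding the opening cost proves the lemma. ∎

**Computing the core.** Clients announce their penalties. Each facility computes its exact radius, a rational of $O(\log n)$ bits, and announces it with its opening cost. For penalties this determines the core. After the clients announce $v_j(F)$, everyone knows the parameters $V=\Phi(F)$ and $U=0$.

For the robust problem, client $j$ sends $v_j(F_{f_i})$ to each facility $i$, which announces $\lceil\Phi(F_{f_i})\rceil$. Everyone then chooses $g$ as in Algorithm 1, using these rounded values, and sets $V=\lceil\Phi(F_g)\rceil$ and $U=g$. Next, each client tells each $m\in F_g$ whether it belongs to $C_m(r_m)$. The facilities announce their counts, which determine the core.

This takes $O(1)$ rounds. Since $\mathrm{OPT}$ is an integer, Section 2 gives $V,U\le\mathrm{OPT}$ in both problems.

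**One trial.** Clients announce $u_j$, facilities announce whether they are stable, and clients announce $c(j)$. All weights $y_j$ are now public. These steps are shared by all trials.

In a trial, each $j\in H$ draws $Z_j$ and announces the integer $e_j=\lceil\log_2(y_jZ_j)\rceil$. Order the clients by $2^{e_j}/y_j$, breaking ties by identifier. This key lies in $[Z_j,2Z_j)$, so the order is as Lemma 9 requires.

Each stable facility sends each client in its ball one bit, saying whether that client is first in the ball. A client is first in $N[j]$ exactly when it is first in all its stable balls. Each client then announces one bit saying whether it is selected, and $S$ becomes public.

**Amplification.** Since $y_jZ_j$ is exponential with mean 1, we have $\Pr[|e_j|\ge h]\le2^{1-h}$. By a Chernoff bound, the integers $e_j$ of a client in $\Theta(\log n)$ independent trials occupy $O(\log n)$ bits in signed unary, whp. All these trials therefore run together in $O(1)$ rounds.

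Give each trial its own leader. The leader receives $\min\{\pi_j,d(j,S)\}$ from each client and announces the cost of the trial. By Lemma 10 and Markov's inequality, each trial costs at most $2(29V+U)\le60\,\mathrm{OPT}$ with probability at least $1/2$. Output a trial meeting the public threshold $2(29V+U)$, and repeat the batch if there is none. Whp the first batch succeeds. A final announcement of the distances $d(j,S)$ identifies the served clients.

### 4.2 The MPC Algorithm

Each vertex above stores, sends, and receives $O(n)$ words per round. Thus $n$ machines with $O(n)$ words each can simulate two vertices apiece in the same number of rounds. This proves part 2 and completes the proof of Theorem 1.

## 5 Conclusion and Open Questions

Both outlier problems reduce to finding a core and opening facilities inside it. A net gives a small approximation factor in polylogarithmically many rounds. For explicit metrics, random selection gives a larger constant factor in $O(1)$ rounds.

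We have not optimized the factor 60. It would be interesting to reach the factors of the greedy rule in constant rounds. Our argument also leaves open the question from [IPP18] of whether explicit metrics allow $k$-machine algorithms substantially faster than $\tilde O(n/k)$.
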